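# SAME LOSS, ANY DYNAMICS

Claude

*Autonomous unpublished manuscript*

## Abstract

A custom backward rule need not differentiate the function evaluated in the forward pass. In von Mises–Fisher (vMF) learning, such a mismatch is known to produce a locally nonconservative update. That fact does not decide whether training converges, or whether a sufficiently accurate rule is harmless. We settle both questions in the worst case, for a class of realizations that includes the finite Bessel recurrences used in practice. Either the backward is a constant multiple of the forward derivative, or training is dynamically universal. In the second case, one linear layer trained on correctly specified data can approximate any prescribed dynamics on an attracting manifold through the optimum. Differentiating the same loss gives exponential convergence from the same starting points. For encoders that are affine in their parameters, we also show that an arbitrarily small mismatch can raise the classification error from nearly zero to nearly one, starting arbitrarily close to the Bayes-optimal parameters. Coherence up to scale is therefore necessary for a distribution-free training guarantee, and no accuracy tolerance can replace it.

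## 1 Introduction

Convergence arguments for gradient training rest on one identity: along the update, the loss decreases at a rate equal to the squared gradient norm. The identity is lost when a special function and its derivative are computed by separate routines. Peng et al. (2026a) found this separation in two vMF systems, PATT and ProCo. They call a realization *coherent* if its backward differentiates its own forward, and they construct a state at which an incoherent update has an asymmetric Jacobian.

An asymmetric Jacobian alone is weak evidence of failure. A preconditioned gradient has one and still descends the loss. Moreover, when the labels are generated by the model, the optimal parameters are an equilibrium for every backward rule. One might therefore expect a hidden Lyapunov function, or at least a tolerance below which the mismatch cannot matter. **We show that neither exists in general.**

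The mechanism is a loss of reciprocity. A training example has a feature direction that its forward probabilities do not detect, and a direction along which its backward exerts no force. Coherence makes these directions equal. When they differ, finitely many examples can be combined into an input that pushes a parameter without sensing it. Such one-way couplings can generate any vector field. They can also sustain a weak oscillation that gradually moves most of the data across the decision boundary.

Our main contributions are:

1. **A dichotomy for forward–backward pairs.** Unless the backward is a constant multiple of the forward derivative, training a linear layer on realizable data is dynamically universal (Theorem 2). This characterizes the pairs with a general convergence guarantee (Corollary 3).
2. **Failure that does not shrink with the defect.** For linearized encoders, the classification error can rise from about $\epsilon$ to at least $1-\epsilon$ and stay there, however small the mismatch is (Theorem 4).
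3. **Application to finite recurrence.** The dichotomy applies to clipped Miller recurrence at every start $M\ge\nu+2$. The loss of accuracy persists as $M\to\infty$ (Proposition 5).

## 2 Numerical realizations and their training flows

### 2.1 Admissible pairs and the vMF head

A realization consists of a forward potential $F$ and a supplied derivative $g$ on $(0,\infty)$. We call $(F,g)$ *admissible* if $F$ is smooth, $g$ is locally Lipschitz and smooth outside a finite set of kinks, and
$$\alpha(r)=F'(r)/r,\qquad \beta(r)=g(r)/r$$
are positive, with $\alpha'<0$ everywhere and $\beta'<0$ away from the kinks.

The exact pair $\Phi_\nu=\log I_\nu-\nu\log r$, $R_\nu=I_{\nu+1}/I_\nu$ is admissible. Indeed, $R_\nu(r)/r=\sum_k2/(r^2+j_{\nu,k}^2)$, where $j_{\nu,k}$ are the positive Bessel zeros. Kinks are allowed so that $g$ may be clipped.

We use the fixed-state head of Peng et al. (2026a), with features $f\in\mathbb R^p$ and $2\le K<p$ classes:
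$$r_j(f)=\|\kappa_j\mu_j+f/\tau\|,\qquad q_j(f)=F(r_j(f))-F(\kappa_j)+o_j,\qquad P(f)=\operatorname{softmax}q(f).$$
A *class state* specifies $\tau>0$, offsets $o_j$, concentrations $\kappa_j>0$ and unit vectors $\mu_j$, with the points $\kappa_j\mu_j$ affinely independent. Let $\varrho$ be their circumradius within their affine hull. For label $y$, the supplied feature update is
$$G_y(f)=\sum_j\bigl(P_j(f)-\mathbf 1[j=y]\bigr)\,g(r_j)\nabla r_j .$$

### 2.2 Realizable data and two flows

A *linear layer* is $f=Wx$, where the first coordinate of $x$ equals one and every entry of $W$ is trained. A distribution is *realizable* if it has finitely many inputs and labels $y\sim P(W^*x)$ for some teacher $W^*$. The teacher minimizes both the expected cross-entropy $\mathcal L$ and the classification error. We compare
$$\text{supplied flow: }\ \dot W=-\mathbb E\bigl[G_y(Wx)x^\top\bigr],\qquad\quad \text{consistent flow: }\ \dot W=-\nabla\mathcal L(W).$$
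Both use the same forward computation and are defined wherever all radii are positive.

Let $\Gamma$ be the group of isometries of feature space that fix every point $-\tau\kappa_j\mu_j$. It acts on linear layers by composition, changes no score, and commutes with both flows. We describe the dynamics modulo this symmetry.

## 3 When incoherence changes the dynamics

### 3.1 Two null directions from one example

After translating and rescaling features, and rescaling time, we may assume that
$$r_j(f)=\|f-c_j\|,\qquad \|c_j\|=\varrho,$$
where the $c_j$ affinely span a linear subspace $E$. Then $\Gamma=O(E^\perp)$ and $\dim E^\perp\ge2$.

Write $\alpha_j=\alpha(r_j)$, $\beta_j=\beta(r_j)$, $v_j=\alpha_j(f-c_j)$ and $w_j=\beta_j(f-c_j)$. An example with teacher feature $b$ has the following mean update and Jacobian at $f=b$:
$$G(f;b)=\sum_j\bigl(P_j(f)-P_j(b)\bigr)w_j(f),\qquad J(b)=\operatorname{Cov}_{j\sim P(b)}(w_j,v_j).\tag{1}$$
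A superscript $0$ denotes the corresponding object for the coherent pair $(F,F')$. In particular, $J^0$ is symmetric.

Write $b=\xi+hu$, with $\xi\in E$, $h\ge0$ and $u\in E^\perp$ a unit vector. Let $L,\widetilde L$ be the affine functions on $E$ with $L(c_j)=1/\alpha_j$ and $\widetilde L(c_j)=1/\beta_j$, and set
$$m=-h\,\frac{\nabla L}{L(\xi)},\qquad \widetilde m=-h\,\frac{\nabla\widetilde L}{\widetilde L(\xi)}.$$
These vectors depend only on $(\xi,h)$. The products $(m+u)\cdot v_j=h/L(\xi)$ and $(\widetilde m+u)\cdot w_j=h/\widetilde L(\xi)$ do not depend on $j$. Therefore
$$J(b)(m+u)=J^0(b)(m+u)=0,\qquad J(b)^\top(\widetilde m+u)=0.\tag{2}$$

Call $b$ *regular* if its radii are positive and avoid the kinks, $L(\xi)$ and $\widetilde L(\xi)$ are positive, and the $E$–$E$ blocks of $J$ and $J^0$ have positive definite symmetric parts.

**Proposition 1 (Rigidity of reciprocity).** *If $(F,g)$ is admissible and $g/F'$ is nonconstant on $(\varrho,\infty)$, there are regular points $\xi_i+h_iu$ with $\xi_i\ne0$ and $h_i>0$, and real numbers $\lambda_1,\dots,\lambda_l$, such that*
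$$\sum_i\lambda_im_i=0,\qquad e_*:=\sum_i\lambda_i\widetilde m_i\ne0.$$

The proof is in Appendix B.2. The size of $e_*$ will not matter, because inputs can be rescaled.

### 3.2 Incoherent pairs are universal

**Theorem 2 (Universality).** *Let $(F,g)$ be admissible, and fix any class state such that $g/F'$ is nonconstant on $(\varrho,\infty)$. Let $X$ be a smooth vector field on the closed unit ball $\mathbb B\subset\mathbb R^n$ that vanishes at $0$ and points strictly inward on the boundary. Let $k\ge1$ and $\delta>0$.*

*There exist a realizable distribution for a linear layer, a $C^k$ embedding $\Psi$ of $\mathbb B$ into parameter space with $\Psi(0)=W^*$, an open set $\mathcal V\supset\Gamma\Psi(\operatorname{int}\mathbb B)$, a constant $c>0$, and a field $\widetilde X$ with $\|\widetilde X-X\|_{C^k}<\delta$, such that:*

1. *Modulo $\Gamma$, the map $\Psi$ is injective and sends solutions of $\dot\theta=c\widetilde X(\theta)$ to supplied trajectories.*
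2. *Modulo $\Gamma$, every supplied trajectory starting in $\mathcal V$ approaches one of these trajectories exponentially.*
3. *Every consistent trajectory starting in $\mathcal V$ converges exponentially to $\Gamma W^*$.*
4. *On $\Psi(\mathbb B)$, both $\|W-W^*\|$ and $\mathcal L(W)-\mathcal L(W^*)$ are below $\delta$. There is a $\Gamma$-invariant affine map $\pi$ with $\pi(W^*)=0$ and $\|\pi\circ\Psi-\mathrm{id}\|_{C^1}<\delta$.*

Hyperbolic limit cycles and hyperbolic strange attractors survive $C^1$ perturbations. They therefore occur in training, with open basins of attraction.

The proof uses heavily weighted examples to confine the parameters to a slow subspace. Proposition 1 supplies inputs that push along this subspace without sensing it. The rotational symmetry of the head supplies a quadratic nonlinearity, and products are formed by auxiliary fast variables. Appendices B.3 and B.4 give the construction.

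**Corollary 3 (Dichotomy).** *For an admissible pair, the following are equivalent, where (b) and (c) range over all class states and realizable distributions:*

*(a) $g=cF'$ for a constant $c>0$.*

*(b) The teacher is never linearly unstable for the supplied flow.*

*(c) Every supplied trajectory that stays in a compact subset of the domain approaches the set of equilibria.*

*If (a) fails, there are a class state and a realizable distribution with the following property. For every $\delta>0$, SGD started in a suitable open set fails to converge with probability at least $1-\delta$, for all step sizes with $\sum\eta_i=\infty$ and $\sum\eta_i^2$ sufficiently small.*

## 4 An arbitrarily small defect can destroy accuracy

The motion in Theorem 2 takes place at small excess loss. Our next result makes the effect large. A *linearized encoder* has features $f=b(x)+A(x)w$, with trainable $w$ and arbitrary input-dependent $b(x)$ and $A(x)$. This is the form of a network expanded to first order in its parameters. Realizability and the two flows are defined as before, with supplied field $-\mathbb E[A(x)^\top G_y(f)]$.

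**Theorem 4 (No safe tolerance).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/2$, and take two classes with equal concentrations, equal offsets and $\varrho\ge C\epsilon^{-1}\log(1/\epsilon)$. Let $(F,g)$ be admissible, with $F'(r)/r\to0$ as $r\to\infty$ and*
$$|F'-1|,\ |g-1|\le1/C\quad\text{on }[\varrho/2,\,C\varrho].$$
*Suppose that $g/F'$ is nonconstant on $(\varrho,\infty)$. Then for every $\delta>0$ there are a linearized encoder, a realizable distribution with Bayes error at most $\epsilon$, and a nonempty open set of parameters within $\delta$ of the teacher, from which:*

1. *the consistent flow always has excess loss below $\delta$, and hence classification error at most $\epsilon+\sqrt{2\delta}$;*
2. *the supplied flow has classification error at least $1-\epsilon$ at all sufficiently large times.*

Since $R_\nu(r)\to1$, the displayed condition holds for accurate realizations once the classes are well separated. **No lower bound on the mismatch is required.** For example, one fixed class state works for $F=\Phi_\nu$ and $g=(1+\eta/(1+r))R_\nu$ for all sufficiently small $\eta>0$. Here the forward is exact, and the backward has relative error at most $\eta$ on the whole axis.

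The proof couples a limit cycle from Theorem 2 to one further parameter, through a fine comb of examples. Each revolution advances that parameter by one period of the comb. Refining the comb sends the load on the cycle to zero while preserving the force on the parameter (Appendix B.6).

## 5 Finite recurrence at every depth

For integers $M>\nu\ge1$, Miller recurrence sets $b_M=1$, $b_{M+1}=0$ and $b_{i-1}=(2i/r)b_i+b_{i+1}$. The realization studied by Peng et al. (2026a) is
$$F_M=\log I_0+\log(b_\nu/b_0)-\nu\log r,\qquad g_M=\min\{b_{\nu+1}/b_\nu,\,1\}.$$

**Proposition 5.** *For every $M\ge\nu+2$, the pair $(F_M,g_M)$ is admissible, $F_M'(r)\to1$ as $r\to\infty$, and $g_M/F_M'$ is nonconstant on every interval. As $M\to\infty$, both $F_M'$ and $g_M$ converge locally uniformly to $R_\nu$.*

Theorem 2 therefore applies at every such depth and at every class state. For a fixed, sufficiently separated two-class state, Theorem 4 applies at all large depths.

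Theorem 4 also covers the released start $M=2\nu$ for odd $\nu\ge3$ and large $\varrho$. In that case the raw ratio diverges as $r\to\infty$ (Peng et al., 2026a), so $g_M$ is eventually one.

## 6 Discussion

These are worst-case results, and the data must depend on the realization. For a fixed distribution whose Fisher information is nondegenerate modulo $\Gamma$, a small enough defect leaves the teacher attracting, by (1) and continuity of eigenvalues. Our distributions have widely separated weights and input scales, and the failure may take very long to develop. The theorems thus do not conflict with the similar benchmark performance reported for coherent and incoherent implementations.

We work in exact arithmetic, with a fixed class state and unnormalized features. Online class statistics and a normalization layer are not covered. Theorem 2 holds for an ordinary linear layer, whereas Theorem 4 is proved only for the larger class of linearized encoders.

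## 7 Conclusion

For admissible vMF realizations, coherence up to a constant separates gradient dynamics from arbitrary dynamics. Greater accuracy does not move a realization across this boundary, and for linearized encoders it does not reduce the worst-case classification error. Constructing the potential and its derivative as a pair is necessary for a guarantee that holds on all data.

## Appendix A. Related work

**Supplied gradients.** The closest result is the local Jacobian obstruction of Peng et al. (2026a). Gygax and Zenke (2024) exhibit nonconservative surrogate gradients. For quantized networks, Yin et al. (2019) find instability near local minima, and Eamaz (2026) proves both convergence and nonconvergence results. Their mismatch is large, because the forward is piecewise constant. Park et al. (2026) use rounding to prescribe the values and input gradients of a designed network. We fix the head, allow an arbitrarily small defect, and prescribe the long-run parameter dynamics through realizable data.

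**Inexact optimization.** Bertsekas and Tsitsiklis (2000) and Tadić and Doucet (2017) control gradient errors for a fixed objective. Peng et al. (2026b) derive fixed-state tolerances for paired vMF realizations and leave long-run guarantees open. Theorem 4 shows that a distribution-free guarantee cannot dispense with pairing. An early example of divergence caused by a non-gradient update is the temporal-difference spiral of Tsitsiklis and Van Roy (1997).

**Realization of dynamical systems.** Embedding prescribed dynamics in an invariant manifold is an established strategy (Smale, 1976; Poláčik, 1991). Andrade et al. (2021) apply it to learning in games. We also borrow the extraction of monomials by rescaling (Leshno et al., 1993), the classical reduction to quadratic systems by fast variables, and phase locking (Adler, 1946). The new ingredients are Proposition 1, the resulting one-way coupling, and its amplification on correctly specified data.

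## Appendix B. Theoretical proofs

### B.1 Block structure of the Jacobian

For $b=\xi+hu$, let $B$ be the $E$–$E$ block of $J(b)$, and let $\gamma=\operatorname{Cov}(\beta_j,\alpha_j)$. Both depend only on $(\xi,h)$. By (1), the $E^\perp$–$E^\perp$ block is $\gamma h^2uu^\top$, and the off-diagonal blocks are odd in $u$. Hence
$$J(\xi+hu)+J(\xi-hu)=2\operatorname{diag}(B,\ \gamma h^2uu^\top).\tag{3}$$
We use the following facts, which also hold for $J^0$.

- Both $J(b)$ and $J(b)^\top$ annihilate $E^\perp\cap u^\perp$.
- If $h=0$ or $\xi=0$, then $J=\operatorname{diag}(B,0)$.
- If $\xi=0$, all radii agree, and $B=\alpha\beta\operatorname{Cov}(c_j,c_j)$ is positive definite.
- If $\xi\ne0$, the radii are not all equal. Since $\alpha$ and $\beta$ strictly decrease, $\gamma=\frac12\sum_{i,j}P_iP_j(\alpha_i-\alpha_j)(\beta_i-\beta_j)>0$.

The regular points form an open $\Gamma$-invariant set. It contains $hu$ for all but finitely many $h$. By continuity, it also contains a dense subset of a neighborhood of $0$ in $E$.

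### B.2 Proof of Proposition 1

Choose an open interval $I\subset(\varrho,\infty)$ without kinks on which $g/F'$ is nonconstant. Consider the regular points with $h>0$ and all radii in $I$. Put
$$a(t)=1/\alpha(\sqrt{2t}),\qquad \widetilde a(t)=1/\beta(\sqrt{2t}),\qquad t_0=\tfrac12(\varrho^2+h^2+\|\xi\|^2).$$
Then $t_j:=r_j^2/2=t_0-c_j\cdot\xi$. Expanding $L(c_j)=a(t_j)$ and $\widetilde L(c_j)=\widetilde a(t_j)$ gives
$$m=h(\log a)'(t_0)\,\xi+O(\|\xi\|^2),\qquad \widetilde m=h(\log\widetilde a)'(t_0)\,\xi+O(\|\xi\|^2),\tag{4}$$
and both logarithmic derivatives are positive.

Suppose the proposition fails. Points with $\xi=0$ have $m=\widetilde m=0$, so the span of all pairs $(m,\widetilde m)$ is the graph of a linear map. By (4), this map is defined on all of $E$, and it is multiplication by $(\log\widetilde a)'(t_0)/(\log a)'(t_0)$ whenever $\sqrt{2t_0}\in I$. Thus, for a constant $\lambda>0$,
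$$\widetilde m=\lambda m,\qquad \widetilde a=\text{const}\cdot a^\lambda\ \text{ on the corresponding interval}.$$
It suffices to show that $\lambda=1$, since then $g/F'$ is constant on $I$.

*Case $K\ge3$.* Pairing $\widetilde m=\lambda m$ with $c_j-\xi$ gives
$$\frac{\widetilde a(t_j)}{\widetilde L(\xi)}-1=\lambda\Bigl(\frac{a(t_j)}{L(\xi)}-1\Bigr).$$
For generic small $\xi$, the values $a(t_j)$ are distinct. Three points on the graph of $s\mapsto s^\lambda$ are then collinear, which forces $\lambda=1$.

*Case $K=2$.* Write $c_1=-\varrho e$, $c_2=\varrho e$, $\xi=x\varrho e$ and $y=\frac12\log\bigl(a(t_1)/a(t_2)\bigr)$. Linear interpolation gives
$$m=\frac{h\,e}{\varrho(\coth y-x)},\qquad \widetilde m=\frac{h\,e}{\varrho(\coth\lambda y-x)}.$$
Hence $(\lambda-1)x=\lambda\coth\lambda y-\coth y$. If $\lambda\ne1$, this becomes
$$x=\frac{\lambda+1}{3}\,y-\frac{(\lambda+1)(\lambda^2+1)}{45}\,y^3+O(y^5).\tag{5}$$
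Vary $x$ while adjusting $h$ to keep $t_0$ fixed. Then $y=x\varrho^2(\log a)'(t_0)+O(x^3)$, and (5) forces $(\log a)'(t_0)=3/((\lambda+1)\varrho^2)$ for every $t_0$ in the interval. So $\log a$ is affine there, and $y=3x/(\lambda+1)$ exactly. This contradicts the nonzero cubic term in (5). ∎

### B.3 Two linear constructions

The first construction holds the base features in place. Write $\hat b=(1,b)$ and
$$T=\{(0,\Omega):\Omega\in\mathfrak{so}(E^\perp)\}\subset\mathbb R^{p\times(1+p)},$$
where $\Omega$ is extended by zero on $E$. Inner products of matrices are Frobenius products.

**Lemma 6 (Anchors).** *There are finitely many regular points $b$ and weights $\omega_b>0$ such that the operator $\mathcal A D=\sum_b\omega_bJ(b)D\hat b\hat b^\top$ and its transpose annihilate $T$, and $\langle D,\mathcal AD\rangle>0$ for all nonzero $D\in T^\perp$. The same holds for $\mathcal A^0$.*

*Proof.* The claim about $T$ follows from $\Omega b\in E^\perp\cap u^\perp$.

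Choose a first family of regular points in $E\cup E^\perp$ that affinely spans $\mathbb R^p$. By B.1, its quadratic form depends only on the $E$-rows of $D$ and is positive definite in them.

Choose a second family of regular points with $\xi\ne0$, on which no nonzero polynomial of degree at most two vanishes identically. When the $E$-rows of $D$ are zero, its form is $\sum_b\gamma(b)(b_\perp\cdot D\hat b)^2$, where $b_\perp$ is the $E^\perp$-component of $b$. This vanishes only if $b_\perp\cdot D\hat b=0$ for all $b\in\mathbb R^p$, which means $D\in T$.

Give the first family a sufficiently large weight. Compactness of the unit sphere of $T^\perp$ then gives positivity, for both $J$ and $J^0$. ∎

The second construction is the one-way coupling. Let $\mathcal X=E^\perp\oplus\mathbb R^l$, with $l$ from Proposition 1, and consider linear maps $Z:\mathcal X\to\mathbb R^p$.

**Lemma 7 (One-way coupling).** *There are finitely many pairs $(b,x)$, with $b$ regular and $x\in\mathcal X$, such that $NZ=\sum J(b)Zxx^\top$ has the following properties.*

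1. *Zero is a simple eigenvalue, with right and left null vectors $Z_R$ and $Z_L$ satisfying $\langle Z_L,Z_R\rangle>0$. All other eigenvalues have positive real part.*
2. *$N^0$ is symmetric positive semidefinite, with kernel $\mathbb RZ_R$.*
3. *$Z_Rx=Z_Lx=x$ for $x\in E^\perp$, and the $E$-rows of $Z_R$ are not all zero.*
4. *Some $x_*\in\mathcal X$ satisfies $Z_Rx_*=0$ and $Z_Lx_*=e_*$.*

*Proof.* Let $(u_a)$ be an orthonormal basis of $E^\perp$, let $(e_i)$ be the standard basis of $\mathbb R^l$, and let $s\ge0$. Use two families of pairs:

- $(\xi_1\pm h_1u,\ x)$, where $(u,x)$ ranges over $(u_a,u_{a'})$ and $\bigl((u_a-u_{a'})/\sqrt2,\ u_a+u_{a'}\bigr)$ for $a\ne a'$;
- $(\xi_i+h_iu,\ e_i+su)$, for $1\le i\le l$ and $u\in\{\pm u_a\}$.

Define $Z_R$ and $Z_L$ to be the inclusion on $E^\perp$, with $Z_Re_i=sm_i$ and $Z_Le_i=s\widetilde m_i$. They are right and left null vectors of every summand. For the first family this holds because $x\perp u$, and for the second it follows from (2). In the same way, $N^0Z_R=0$.

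At $s=0$, identity (3) shows that $\langle Z,NZ\rangle\ge0$. Suppose equality holds. The second family forces $Ze_i=0$ for every $i$. The first forces $Z$ to map $E^\perp$ into itself, with zero off-diagonal entries and equal diagonal entries. Thus $Z\in\mathbb RZ_R$.

Since $Z_L=Z_R$ at $s=0$, the operator preserves $Z_R^\perp$, and its form is positive there. This proves (1) and (2) at $s=0$. By continuity of eigenvalues they persist for small $s>0$, because the single eigenvalue near zero remains exactly zero.

Fix such an $s$. Since $\xi_1\ne0$, the corresponding function $L$ is nonconstant, so $m_1\ne0$. This gives (3). For (4), take $x_*=s^{-1}\sum_i\lambda_ie_i$. ∎

### B.4 Proof of Theorem 2

We use the following standard result (Fenichel, 1971, 1979; Hirsch et al., 1977).

**Persistence theorem.** *Let $V_0(\theta,y)=(0,U(\theta,y))$ be smooth near a smooth graph $y=y_0(\theta)$ over a closed ball. Suppose that, on the graph, $U=0$ and all eigenvalues of $\partial_yU$ have negative real part. Fix $k$ and a smaller concentric ball. Every field $V$ sufficiently $C^{k+1}$-close to $V_0$ has a locally invariant $C^k$ graph over the smaller ball, which tends to $y_0$ in $C^k$ as $V\to V_0$. This graph contains the nearby equilibria. A neighborhood of it is foliated by stable fibers: a trajectory starting there approaches the trajectory of its base point exponentially, as long as the latter stays over the smaller ball.*

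**Step 1: reduction to a quadratic target.** By approximation, assume that $X(\theta)=\sum_{1\le|\sigma|\le d}X_\sigma\theta^\sigma$ is polynomial, with $d\ge2$. Introduce a variable $y_\sigma$ for each multi-index with $2\le|\sigma|\le d$, and write $y_{e_i}=\theta_i$. For each such $\sigma$, choose $i$ with $\sigma_i\ge1$ and set
$$\dot\theta=\varepsilon_1\sum_\sigma X_\sigma y_\sigma,\qquad \dot y_\sigma=\theta_i\,y_{\sigma-e_i}-y_\sigma .$$
This is a quadratic field $Y$ in $\vartheta=(\theta,y)\in\mathbb R^{n'}$, with $Y(0)=0$.

At $\varepsilon_1=0$, the graph $y_\sigma=\theta^\sigma$ consists of equilibria, and the normal Jacobian is triangular with diagonal $-1$. So for small $\varepsilon_1$, every field within $\varepsilon_1^2$ of $Y$ in $C^{k+1}$ has an attracting graph on which $\dot\theta=\varepsilon_1(X+o(1))$ in $C^k$. The part of this graph over $\mathbb B$ is forward invariant, because $X$ points inward.

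Fix a sufficiently small $\varepsilon_1$, and choose $\rho$ so that all of this takes place in $\|\vartheta\|<\rho$. It remains to approximate $Y$ on an attracting manifold of the supplied flow.

**Step 2: linear and quadratic responses.** Choose a regular point $b_*=\xi+hu$, with $h>0$ and $\xi$ a small nonzero multiple of $e_*$. Put $\varphi(s)=e_*\cdot G(b_*+su;b_*)$. Then $\varphi(0)=0$, and by (2) and (4),
$$\chi:=\varphi'(0)=-e_*^\top Bm\ne0.$$
Let $u'\in E^\perp$ be a unit vector orthogonal to $u$. The $E$-component of $G(f;b_*)$ is $\Gamma$-invariant in $f$, so
$$e_*\cdot G(b_*+su';b_*)=\varphi\bigl(\sqrt{h^2+s^2}-h\bigr)=\frac{\chi}{2h}s^2+O(s^4).$$
Substitute $s=\zeta\,(a\cdot\vartheta)$ in these two responses, rescale the outputs, and let $\zeta\to0$. The limits are $a\cdot\vartheta$ and $(a\cdot\vartheta)^2$, with all derivatives converging on bounded sets. Such functions span the polynomials of degree at most two that vanish at $0$.

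Put $\gamma_*=u^\top J(b_*)u$. We obtain finitely many vectors $d_i\in\mathbb R^{n'}$ and linear maps $A_i:\mathbb R^{n'}\to E^\perp$ such that
$$\sum_id_i\;e_*\cdot G(b_*+A_i\vartheta;b_*)-\gamma_*\vartheta\tag{6}$$
is as close to $Y$ as desired in $C^{k+1}$ on $\|\vartheta\|\le2\rho$. The $A_i$ can be taken so small that all these arguments are regular.

**Step 3: the distribution.** Use inputs in $\mathbb R^{1+p}\oplus\mathcal X^{n'}$ and the teacher $W^*(\hat b,x)=b$. Write $x^{[j]}$ for $x\in\mathcal X$ placed in block $j$. For a large constant $\Lambda$, define
$$x_i=\sum_{j=1}^{n'}\bigl(A_ie_j-\Lambda d_{ij}x_*\bigr)^{[j]}.$$
For a small $\varepsilon$, chosen after $\Lambda$, take the following inputs with labels drawn from the teacher.

| Index set | Input | Weight |
|---|---|---|
| $b$ from Lemma 6 | $(\hat b,\ 0)$ | $\omega_b$ |
| $(b,x)$ from Lemma 7, and $j\le n'$ | $(\hat b,\ \varepsilon^{-2}x^{[j]})$ | $\varepsilon^4$ |
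| $j\le n'$ | $(\hat b_*,\ \varepsilon^{-2}u^{[j]})$ | $\varepsilon^5$ |
| $i$ from (6) | $(\hat b_*,\ \varepsilon^{-4}x_i)$ | $\varepsilon^9/\Lambda$ |

Normalizing the weights only rescales time. Write $W=W^*+\varepsilon^4(D,Z)$, with $Z=(Z_1,\dots,Z_{n'})$. Taylor expansion in the first three rows gives
$$\dot D=-\mathcal AD+O(\varepsilon^2),\qquad \dot Z=-NZ-\varepsilon H(Z)+O(\varepsilon^2),\tag{7}$$
where $N$ acts blockwise and
$$H(Z)=\sum_jJ(b_*)Z\,u^{[j]}u^{[j]\top}+\Lambda^{-1}\sum_iG(b_*+Zx_i;b_*)\,x_i^\top .$$

Let $Z(\vartheta)=(\vartheta_jZ_R)_j$. Lemma 7 gives $Z(\vartheta)x_i=A_i\vartheta$. Hence (7) holds on an $\varepsilon$-independent neighborhood of $\{(0,Z(\vartheta)):\|\vartheta\|\le2\rho\}$. The remainders vanish at the origin and are $O(\varepsilon^2)$ in every $C^r$ norm.

**Step 4: removing the symmetry.** By polar decomposition of the $E^\perp$–$E^\perp$ block that acts on $b$, each $W$ near $\Gamma W^*$ is uniquely of the form
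$$W=Q\bigl(W^*+\varepsilon^4(D,Z)\bigr),\qquad Q\in\Gamma,\quad D\in T^\perp,\quad \varepsilon^4D\text{ small}.$$
In these coordinates, (7) acquires the term $-\Omega\,(W^*+\varepsilon^4(D,Z))$, where $\Omega=\varepsilon^{-4}Q^{-1}\dot Q$.

The condition $\dot D\in T^\perp$ is a linear equation for $\Omega$ with coefficient matrix $I+O(\varepsilon^4)$. Its right side is $O(\varepsilon^2)$, because $\mathcal AD\in T^\perp$. The quotient flow therefore again has the form (7), now with $D\in T^\perp$.

**Step 5: the supplied flow.** Take $\vartheta_j=\langle Z_L,Z_j\rangle/\langle Z_L,Z_R\rangle$ as slow variables, and $D$ and $Z-Z(\vartheta)$ as fast variables. Lemmas 6 and 7 verify the hypotheses of the persistence theorem at $\varepsilon=0$. Moreover,
$$-\langle Z_L,H_j(Z(\vartheta))\rangle=-\gamma_*\vartheta_j+\sum_i\bigl(d_{ij}e_*-\Lambda^{-1}A_ie_j\bigr)\cdot G(b_*+A_i\vartheta;b_*).$$
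This is the $j$th component of (6), up to $O(\Lambda^{-1})$ in $C^{k+1}$.

Choose $\Lambda$ large and then $\varepsilon$ small. After division by $\varepsilon/\langle Z_L,Z_R\rangle$, the field on the attracting graph is within $\varepsilon_1^2$ of $Y$ on $\|\vartheta\|\le\rho$. Composing this graph with the graph from Step 1 defines $\Psi$, and composing their stable fibers gives attraction. The origin is an equilibrium, so it lies on both graphs and $\Psi(0)=W^*$. This proves (1) and (2).

On $\Psi(\mathbb B)$, the features in the first row of the table are within $O(\varepsilon^4)$ of their teacher values. The other rows have bounded loss and weight $O(\varepsilon^4)$. The distance to $W^*$ and the excess loss thus tend to zero.

For $j\le n$, define $\pi_j$ by reading an entry of $Z_j$ in an $E$-row at which $Z_R$ is nonzero, and dividing by that entry of $Z_R$. The $E$-rows are $\Gamma$-invariant, and $Z_j\to\theta_jZ_R$ in $C^1$ on the manifold. This proves (4).

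**Step 6: the consistent flow.** Steps 3 and 4 also apply with $\mathcal A^0$, $N^0$ and $H^0$. Since $u^\top J^0(b_*)u>0$ and $G^0(b_*;b_*)=0$, for large $\Lambda$ we have
$$\langle Z(\vartheta),H^0(Z(\vartheta))\rangle=\bigl(u^\top J^0(b_*)u+O(\Lambda^{-1})\bigr)\|\vartheta\|^2\ge c\|\vartheta\|^2.$$
Decompose $U=(D,Z)$ orthogonally as $(0,Z(\vartheta))+U_\perp$. Lemmas 6 and 7 give, for small $\varepsilon$,
$$\frac{d}{dt}\frac{\|U\|^2}{2}\le-c\|U_\perp\|^2-c\varepsilon\|\vartheta\|^2+C\varepsilon\|U_\perp\|\|U\|+C\varepsilon^2\|U\|^2\le-c'\varepsilon\|U\|^2.$$
This holds on the region $\|U\|\le2\rho\|Z_R\|$, $\|U_\perp\|\le r_0$, where $r_0>0$ does not depend on $\varepsilon$. By (7), $\|U_\perp\|$ decreases when it equals $r_0$, so the region is forward invariant. Its interior contains the embedded ball. Shrinking $\mathcal V$ accordingly proves (3). ∎

### B.5 Proof of Corollary 3

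Under (a), the supplied field is $-c\nabla\mathcal L$. The Hessian at a minimizer is positive semidefinite, which gives (b). LaSalle's principle gives (c).

If (a) fails, then $g/F'$ is nonconstant on $(\varrho,\infty)$ for small $\varrho$. Choose such a class state and apply Theorem 2 to
$$X(\theta)=\bigl(\tfrac14-\|\theta\|^2\bigr)\theta+(\theta_2,-\theta_1).\tag{8}$$
This field has a hyperbolic source at $0$ and a hyperbolic attracting cycle at $\|\theta\|=1/2$. Both persist for $\widetilde X$, so (b) and (c) fail.

Let $\mathcal K$ be the $\Gamma$-orbit of the embedded cycle. It is compact and asymptotically stable, and it contains no equilibrium. By the converse Lyapunov theorem (Wilson, 1969), there is a smooth function $\mathcal H\ge0$ near $\mathcal K$ that vanishes exactly on $\mathcal K$ and has negative derivative along the flow elsewhere. Fix a compact sublevel set $\{\mathcal H\le c\}$ without equilibria.

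For SGD stopped on leaving this set, $\mathcal H(W_i)+C\sum_{j\ge i}\eta_j^2$ is a nonnegative supermartingale for a suitable $C$. The exit probability is therefore at most $(\mathcal H(W_0)+C\sum\eta_j^2)/c$, which can be made smaller than $\delta$.

On the event of no exit, the accumulated sampling noise converges almost surely. If $W_i$ also converged, then $\sum\eta_i=\infty$ would force its limit to be an equilibrium, which is impossible. ∎

### B.6 Proof of Theorem 4

Write $c_1=-\varrho e$ and $c_2=\varrho e$, and fix a unit vector $u\perp e$. Class 1 is predicted when $e\cdot f>0$, and class 2 when $e\cdot f<0$. Set $\eta=\epsilon/3$ and $x_0=\log(1/\eta)$, so that $\eta\varrho\ge Cx_0/9$.

The parameters are $(W,z)$ with $z\in\mathbb R$, and the teacher is $(W^*,0)$. The distribution has three parts.

**The oscillator (mass $\eta$).** Use the distribution of Theorem 2 for the field (8), with a sufficiently small tolerance. Write $\theta=\pi(W)$, and let $\phi$ be a continuous argument of $\sin\theta_1+\mathrm i\sin\theta_2$ along a trajectory. On the cycle of (8), $\dot\phi$ is a negative multiple of
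$$\theta_1\sin\theta_1\cos\theta_2+\theta_2\sin\theta_2\cos\theta_1>0.$$
A small sublevel set of the function $\mathcal H$ from B.5 stays forward invariant under all sufficiently small perturbations of the $W$-equation. On this set, by Theorem 2(4),
$$\tfrac14\le\|\theta\|\le\tfrac34,\qquad -C_1\le\dot\phi\le-C_1^{-1}\tag{9}$$
for some constant $C_1$.

**The main example (mass $1-2\eta$).** Its feature is $f=x_0(1-2z)e$. For $0\le z\le3$ and large $C$, its radii lie in $[\varrho/2,3\varrho/2]$. At the teacher, $q_1-q_2\ge x_0$, so its label is 1 with probability at least $1-\eta$. The Bayes error of the whole distribution is thus at most $3\eta=\epsilon$.

This example contributes
$$2x_0(1-2\eta)\bigl(P_1(f)-P_1(x_0e)\bigr)\bigl(g(r_1)+g(r_2)\bigr)$$
to $\dot z$. For $0<z\le3$, the contribution is negative and has size at most $6x_0$. Whenever $z\ge1$, the classification error is at least $(1-2\eta)(1-\eta)\ge1-\epsilon$.

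**The comb (mass $\eta$).** Consider the line $f_s=\frac\varrho2e+su$, on which $r_1^2=\frac94\varrho^2+s^2$ and $r_2^2=\frac14\varrho^2+s^2$. Along it,
$$u\cdot G(f_s;b)=\bigl(P_1(f_s)-P_1(b)\bigr)\ell(s),\qquad \ell(s)=s\bigl(\beta(r_1)-\beta(r_2)\bigr).$$
Since $(r_1^2-r_2^2)/2=\varrho^2$, changing variables to $r_2^2/2$ and using monotonicity gives
$$0\le q_1-q_2\le\varrho^2\alpha(r_2),\qquad \int_{s_0}^\infty|\ell(s)|\,ds\le\varrho^2\beta(r_2(s_0))\quad(s_0\ge0).\tag{10}$$
Thus $\ell$ is integrable. Also, $P_1(f_s)$ is bounded away from $0$ and $1$, and it tends to $1/2$ as $|s|\to\infty$.

We need a large Fourier coefficient of the odd function $\sigma(s)=(P_1(f_s)-\frac12)\ell(s)$. Define
$$\sigma_\infty(s)=\frac12\Bigl(\frac{s}{\sqrt{9/4+s^2}}-\frac{s}{\sqrt{1/4+s^2}}\Bigr).$$
For $1\le s_1\le C$, (10) bounds the $L^1$ norm of $\sigma(\varrho\,\cdot)$ on $|s|>s_1$ by $2/s_1$. On a fixed interval $|s|\le s_1$, the function $\sigma(\varrho s)$ is uniformly close to $\sigma_\infty(s)$ for large $C$. This is because $g$ is within $1/C$ of one there, and $q_1-q_2$ is at least a constant multiple of $\varrho\ge C$.

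Hence $\sigma(\varrho\,\cdot)\to\sigma_\infty$ in $L^1$ as $C\to\infty$, uniformly under the hypotheses. As $\sigma_\infty$ is odd and nonzero, there are absolute constants $\omega_0,c_0>0$ such that, with $\omega=\omega_0/\varrho$,
$$\hat\sigma:=\int_{\mathbb R}\sigma(s)\sin(\omega s)\,ds\quad\text{satisfies}\quad|\hat\sigma|\ge c_0\varrho.\tag{11}$$

Let $(a,\psi)$ range over the four pairs
$$(e_1,-\pi/2),\qquad(-e_1,\pi/2),\qquad(e_2,0),\qquad(-e_2,\pi).$$
For a large $S$ and each $\zeta\in[0,2]$, include the example with
$$\text{feature } f_s,\quad s=S(z-\zeta)+a\cdot\theta/\omega,\qquad \text{mass }\ \tfrac\eta8\bigl(1+\cos(\omega S\zeta+\psi)\bigr)\,d\zeta .$$
The feature is affine in $(W,z)$, and its label is drawn from the teacher feature $f_{-S\zeta}$. The masses total $\eta$.

Because $\ell$ is integrable, the comb perturbs the $W$-equation by $O(1/S)$, uniformly in $z$. So (9) holds at all times when $S$ is large.

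Fix a small $z_0>0$. For $z\in[z_0/2,3/2]$, change variables from $\zeta$ to $s$ and apply dominated convergence. As $S\to\infty$, the contribution of the comb to $-\dot z$ is, uniformly up to $o(1)$,
$$\frac\eta8\sum_{(a,\psi)}\int\sigma(s)\bigl(1+\cos(\omega Sz+a\cdot\theta+\psi-\omega s)\bigr)ds=\frac{\eta\hat\sigma}{4}\operatorname{Im}\bigl[e^{\mathrm i\omega Sz}(\sin\theta_1+\mathrm i\sin\theta_2)\bigr].$$
At $z=3$, its contribution is $o(1)$. Its excess loss at $z=z_0$ is also $o(1)$, because student and teacher probabilities both tend to $1/2$ for almost every $\zeta$.

For each fixed $S$, replace the density by a sufficiently fine Riemann sum of the same total mass. This makes the distribution finite and preserves all these estimates on the compact range $0\le z\le3$, $\|\theta\|\le1$.

**Phase locking.** Put $\Theta=\omega Sz+\phi$. By (9), $|\sin\theta_1+\mathrm i\sin\theta_2|\ge1/5$. For $z\in[z_0/2,3/2]$ and large $S$, we therefore have
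$$\dot z=-A(t)\sin\Theta+R(t),\qquad |A(t)|\ge\frac{c_0\eta\varrho}{20}\ge8x_0,\qquad |R(t)|\le7x_0,$$
where $A$ has constant sign. The lower bound uses (11) and a large $C$.

Take $\omega Sx_0>C_1$. Then $\dot\Theta=\omega S\dot z+\dot\phi$ has one strict sign wherever $\sin\Theta=1$, and the opposite sign wherever $\sin\Theta=-1$. So $\Theta$ changes by at most $2\pi$ on any time interval $[t,t']$ during which $z$ stays in $[z_0/2,3/2]$. By (9),
$$z(t')-z(t)\ge\frac{C_1^{-1}(t'-t)-2\pi}{\omega S}.\tag{12}$$

Start with $W$ near $\mathcal K$ and $z$ near $z_0$. For large $S$, (12) shows that $z$ never falls to $z_0/2$, eventually reaches $3/2$, and afterwards never falls below $1$. It also stays below $3$, where $\dot z<0$. The trajectory thus exists for all time, and (2) follows.

Finally, a small tolerance in Theorem 2, a small $z_0$ and a large $S$ make the initial distance and excess loss smaller than $\delta$. The consistent flow cannot increase the loss, and Pinsker's inequality gives (1). ∎

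### B.7 Proof of Proposition 5

Let $T_i$ be the symmetric tridiagonal matrix indexed by $i+1,\dots,M$, with zero diagonal and entries $1/(2\sqrt{k(k+1)})$ in positions $(k,k+1)$. Let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ be its positive eigenvalues, followed by zeros.

The corresponding infinite matrix is compact and has positive eigenvalues $1/j_{i,k}$ (Ikebe et al., 1991). The min–max principle gives
$$\lambda_{i+1,k}\le\lambda_{i,k},\qquad \lambda_{i,k}\uparrow1/j_{i,k}\quad(M\to\infty).\tag{13}$$

The determinants $D_i=\det(I+\mathrm irT_i)=\prod_k(1+r^2\lambda_{i,k}^2)$ satisfy $D_M=D_{M-1}=1$ and
$$D_{i-1}=D_i+\frac{r^2}{4i(i+1)}D_{i+1}.$$
Hence $b_i=r^{i-M}D_i\prod_{k=i+1}^M2k$, and
$$F_M=\log I_0+\log D_\nu-\log D_0+\text{const},\qquad \frac{b_{\nu+1}}{r\,b_\nu}=\frac{D_{\nu+1}}{2(\nu+1)D_\nu}.\tag{14}$$

Put $Q(\lambda)=2\lambda^2/(1+r^2\lambda^2)$. This function increases in $\lambda\ge0$ and satisfies $\partial_rQ=-rQ^2$. The product formula for $I_0$ gives
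$$\alpha=\sum_k\bigl[Q(1/j_{0,k})-Q(\lambda_{0,k})+Q(\lambda_{\nu,k})\bigr].$$
By (13), every bracket is nonnegative and nonincreasing in $r$. For large $k$, it is positive with negative derivative. Thus $\alpha>0$ and $\alpha'<0$.

The logarithmic derivative of $D_{\nu+1}/D_\nu$ is $r\sum_k[Q(\lambda_{\nu+1,k})-Q(\lambda_{\nu,k})]$. It is strictly negative by (13), since $T_\nu$ has larger Frobenius norm than $T_{\nu+1}$ when $M\ge\nu+2$. The raw ratio is a nonconstant rational function, so it equals one at finitely many points. Therefore $\beta=\min\{b_{\nu+1}/(rb_\nu),\,1/r\}$ has the required properties, and the pair is admissible.

By (14), $F_M'-I_1/I_0$ is rational and vanishes at infinity, so $F_M'\to1$. If $g_M/F_M'$ were constant on an interval, then $I_1/I_0$ would be rational. This is impossible, because it has infinitely many complex poles.

Finally, (13) and $\sum_kj_{i,k}^{-2}<\infty$ show that $D_i\to i!\,(2/r)^iI_i(r)$ locally uniformly in $\mathbb C$. Substituting into (14) gives the convergence of $F_M'$ and $g_M$ to $R_\nu$. ∎
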